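# Blind Super-resolution via Fast Iterative Hard Thresholding: Sharp Convergence Radius and Divergence for Large Subspace Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the convergence radius of FIHT-VHL, the blind super-resolution algorithm of Zhu, Chen and Gao, with a constant step size $\alpha\in(0,2)$. We let the subspace dimension $s$ tend to infinity, with $n\ge s^{1+\beta}$ samples, a fixed number $r$ of sources, and bounded incoherence and condition number $\kappa$. The rows of the subspace matrix are i.i.d., isotropic and of equal norm. The largest Frobenius ball of convergence has radius $(1+o(1))\sigma_r\sqrt{2/(\alpha s)}$, where $\sigma_r$ is the least nonzero singular value of the lifted target. From some points just outside it, the iterates tend to infinity.

For fixed locations and amplitudes, a square lift and a fourth moment condition, we find the sample size at which the spectral initial guess enters this ball. It can be of order $\kappa^2s^2r^2$, so the known bound is optimal, up to logarithms, for proofs based on such a ball. In the same setting with $n$ polynomial in $s$, overestimating $r$ by one makes the spectrally initialized algorithm diverge under a data perturbation of any fixed relative size.

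## 1. Introduction

In blind super-resolution one observes
$$y[j]=\sum_{k=1}^r d_ke^{-2\pi\imath\tau_kj}g_k[j],\qquad j=0,\dots,n-1,$$
where the locations $\tau_k$, amplitudes $d_k$ and point spread functions $g_k$ are all unknown. The usual subspace model is $g_k=Bh_k$, with $B\in\mathbb C^{n\times s}$ known and $\|h_k\|=1$. Let $b_j^{\mathsf H}$ be the rows of $B$, and let $X^\natural\in\mathbb C^{s\times n}$ have columns $x_j=\sum_kd_ke^{-2\pi\imath\tau_kj}h_k$. Then $y[j]=b_j^{\mathsf H}x_j$, which we write as $y=\mathcal A(X^\natural)$.

For $n_1+n_2=n+1$, the vectorized Hankel lift
$$Z^\natural=\mathcal H(X^\natural)=(x_{a+k})_{0\le a<n_1,\ 0\le k<n_2}\in\mathbb C^{sn_1\times n_2}$$
has rank at most $r$. Zhu, Chen and Gao [16] recover it by Fast Iterative Hard Thresholding via Vectorized Hankel Lift (FIHT-VHL). Their guarantee requires
$$n\gtrsim\kappa^2\mu_0^2\mu_1s^2r^2\log^2(sn),\tag{1.1}$$
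where $\kappa=\sigma_1/\sigma_r$ is the condition number of $Z^\natural$ and $\mu_0,\mu_1$ are incoherence parameters. The proof has two parts. The iteration contracts on a Frobenius ball of radius about $\sigma_r/(100\sqrt{\mu_0s})$, and (1.1) places the spectral initial guess in that ball.

A radius of order $\sigma_r$ would save a factor $s$ in (1.1). We show that, for large $s$ and under the assumptions of Section 3, no number of samples produces such a radius. The true radius for step size $\alpha$ is asymptotically $\sigma_r\sqrt{2/(\alpha s)}$. For $\alpha=1$ and amplitudes of equal modulus, the spectral initial guess reaches it at $n=(1+o(1))s^2r^2$.

The obstruction is the corner of the Hankel matrix. The column $x_0$ occurs there only once, so the algorithm never averages it, and a gradient step multiplies its error along $b_0$ by $1-\alpha s$. A tilt of size $\theta$ of two singular vectors toward the corner creates a corner error of size $\theta^2$. This in turn creates a tilt of size $\alpha s\theta^3$. We follow this instability until the corner dominates the iterate, and then prove that it dominates forever. The same mechanism causes divergence from the spectral initial guess when $r$ is overestimated and $y[0]$ is perturbed.

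**Related works:** Chen et al. [6] introduced the vectorized Hankel lift for this problem, and their convex program needs a sample size nearly linear in $sr$. Gradient methods are analyzed in [10, 8, 5]. Chen [5] suggests that the quadratic sample complexity obtained there is an artifact of the proof. FIHT is due to Cai, Wang and Wei [4]. For Gaussian measurements, Wu et al. [15] recently analyzed it through a lifted restricted isometry property, which the corner rules out in the present model. These works give sufficient conditions for convergence. To our knowledge, none bounds the convergence radius from above.

The closest lower bound is that of Cai, Lu and You [3] for matrix completion. They show that spectral initialization can need an extra factor $\kappa^2$ in the sampling rate to reach the neighborhood used in their local analysis. We compare the initial guess with the largest ball on which the algorithm actually converges. The danger of spiky perturbations is familiar in matrix completion, where it motivates trimming [7] and the study of incoherent trajectories [9].

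Our proofs borrow three standard ideas: the second fundamental form of the fixed-rank manifold [1], the control of random Toeplitz and Hankel matrices by trigonometric polynomials [11], and Fejér monotonicity [2].

**Organization:** Section 2 rewrites the algorithm in the lifted domain. Section 3 states the assumptions and results, Section 4 proves them, and Section 5 concludes.

**Notations and preliminaries:** We write $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$ for the spectral, Frobenius and nuclear norms, and $\langle M,N\rangle=\operatorname{trace}(M^{\mathsf H}N)$. Let $A_j$ be the $n_1\times n_2$ indicator matrix of the antidiagonal $a+k=j$. It has $w_j=\min\{j+1,n_1,n_2,n-j\}$ nonzero entries. For $X$ with columns $x_j$,
$$\mathcal H(X)=\sum_jA_j\otimes x_j,\qquad \mathcal G(X)=\sum_jw_j^{-1/2}A_j\otimes x_j .$$
The map $\mathcal G$ is an isometry. The pseudoinverse $\mathcal H^\dagger$ averages block antidiagonals and has norm at most one.

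If $P_1,P_2$ project onto the left and right singular subspaces of $Z$, the projection onto the tangent space at $Z$ is
$$\mathcal P_Z(M)=M-(I-P_1)M(I-P_2).$$
We write $Z^\natural=U\Sigma V^{\mathsf H}$ for the compact SVD, $\mathfrak T$ for the tangent space at $Z^\natural$, and $\mathcal P=\mathcal P_{Z^\natural}$. The truncated SVD $\mathcal T_{\hat r}$, with ties broken arbitrarily, satisfies
$$\|\mathcal T_{\hat r}(W)-Z\|_F\le2\|W-Z\|_F\quad\text{if }\operatorname{rank}Z\le\hat r,\tag{1.2}$$
and likewise in the spectral norm.

We use the following standard facts.

- **Wedin's theorem** [14]. If $\sigma_r(W)-\sigma_{r+1}(W)\ge g>0$, a perturbation $\Delta$ with $\|\Delta\|\le g/4$ changes the two leading rank-$r$ singular projectors by $O(\|\Delta\|/g)$ in the spectral norm.
- **Matrix Bernstein inequality** [13]. Let $S_j$ be independent centered $d_1\times d_2$ matrices with $\|S_j\|\le R$, and let $v$ bound both $\|\sum\mathbb ES_jS_j^{\mathsf H}\|$ and $\|\sum\mathbb ES_j^{\mathsf H}S_j\|$. Then $\mathbb E\|\sum S_j\|\le\sqrt{2v\log(d_1+d_2)}+R\log(d_1+d_2)$.
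- **Rosenthal–Burkholder inequality** [12]. For Hilbert space valued martingale differences $D_j$ and $\nu\ge2$,
$$\Big\|\sum D_j\Big\|_{L^\nu}\le C_\nu\Big(\Big\|\big(\sum\mathbb E_{j-1}\|D_j\|^2\big)^{1/2}\Big\|_{L^\nu}+\big(\sum\mathbb E\|D_j\|^\nu\big)^{1/\nu}\Big).$$
- **Grid bound.** The supremum norm of a matrix valued trigonometric polynomial with $L$ consecutive frequencies is at most twice its maximum on $\lceil2\pi L\rceil$ equispaced points. This follows from Bernstein's derivative inequality.

## 2. Fast Iterative Hard Thresholding in the Lifted Domain

We allow the rank $\hat r$ given to the algorithm to differ from $r$.

> **Algorithm 1** (FIHT-VHL [16])
>
> **Input:** a matrix $Z^0$ of rank at most $\hat r$, and $X^0=\mathcal H^\dagger(Z^0)$.
>
> For $t=0,1,\dots$:
> 1. $W^t=\mathcal P_{Z^t}\mathcal H\big(X^t-\alpha\mathcal A^*(\mathcal A(X^t)-y)\big)$
> 2. $Z^{t+1}=\mathcal T_{\hat r}(W^t)$
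> 3. $X^{t+1}=\mathcal H^\dagger(Z^{t+1})$

The *spectral initial guess* is $Z^0=\mathcal T_{\hat r}\mathcal H\mathcal A^*(y)$. The theorem in [16] concerns this guess with $\hat r=r$ and $\alpha=1$.

Suppose that $\|b_j\|^2=s$ for all $j$. The matrices $G_j=(sw_j)^{-1/2}A_j\otimes b_j$ are then orthonormal. Let $\mathcal Q$ project onto their span, so that $\mathcal G\mathcal A^*\mathcal A\mathcal G^*=s\mathcal Q$. Since $\mathcal A^*\mathcal A$ commutes with column scalings, for $y=\mathcal A(X^\natural)$ we have
$$W^t=\mathcal P_{Z^t}\big(Z^\natural+\mathcal L(Z^t-Z^\natural)\big),\qquad\mathcal L=\mathcal G\mathcal G^*-\alpha s\mathcal Q.\tag{2.1}$$
The corner matrix has rank one and is an eigenvector of $\mathcal L$:
$$G_0=pq^{\mathsf H},\qquad p=e_0\otimes b_0/\sqrt s,\qquad q=e_0,\qquad\mathcal LG_0=(1-\alpha s)G_0.$$

## 3. Main Result

We consider a sequence of problems with $s\to\infty$. The targets are deterministic, and $\alpha\in(0,2)$ and $\beta,\varepsilon\in(0,1)$ are fixed. "With high probability" means with probability tending to one.

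**Assumption 3.1.** The vectors $b_j$ are i.i.d., with $\mathbb E[b_jb_j^{\mathsf H}]=I_s$ and $\|b_j\|^2=s$.

**Remark 3.1.** This contains the case $\mu_0=1$ of [16]. Examples are random signs and random rows of the $s\times s$ DFT matrix.

**Assumption 3.2.** We have $n\ge s^{1+\beta}$, the rank $r$ of $Z^\natural$ is fixed, and $\kappa$ is bounded. For a bounded $\mu_1$, the $s\times r$ blocks $U_a$ of $U$ and the rows of $V$ satisfy
$$\|U_a\|_F^2\le\mu_1r/n,\qquad\|V^{\mathsf H}e_k\|^2\le\mu_1r/n.$$

**Remark 3.2.** The display is the incoherence condition of [16]. It implies $\min\{n_1,n_2\}\ge n/\mu_1$. No upper bound on $n$ is imposed.

**Theorem 3.1 (convergence radius).** *Suppose that Assumptions 3.1 and 3.2 hold, $\hat r=r$ and $y=\mathcal A(X^\natural)$. Put*
$$\rho=\sigma_r\sqrt{\frac2{\alpha s}} .$$
*With high probability, both of the following hold.*

*(a) Every rank-$r$ matrix $Z^0$ with $\|Z^0-Z^\natural\|_F\le(1-\varepsilon)\rho$ gives*
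$$\|X^t-X^\natural\|_F\le\|Z^t-Z^\natural\|_F\le\gamma^t\|Z^0-Z^\natural\|_F,\qquad\gamma=\max\{|1-\alpha|,(1-\varepsilon)^2\}+o(1).$$

*(b) There is a nonempty relatively open set of rank-$r$ matrices $Z^0$ with $\|Z^0-Z^\natural\|_F\le(1+\varepsilon)\rho$ for which*
$$\liminf_{t\to\infty}\,(\alpha s-1)^{-t}\|X^t\|_F>0.\tag{3.1}$$

To locate the spectral initial guess precisely, we need one more assumption.

**Assumption 3.3.** The lift is square, with $n_1=n_2=N$. The distinct locations $\tau_k\in[0,1)$ and the nonzero amplitudes $d_k$ do not depend on $s$. Moreover, $\mathbb E|b_j^{\mathsf H}h_k|^4\le s^{1-\beta}$ for all $k$ and all large $s$.

**Remark 3.3.** For random signs the fourth moment is at most $3$, whatever the $h_k$. For DFT rows it is $O(\log s)$ for typical normalized Gaussian $h_k$, as in the experiments of [16].

**Theorem 3.2 (entry into the ball).** *Suppose that Assumptions 3.1–3.3 hold, $\hat r=r$ and $y=\mathcal A(X^\natural)$. The spectral initial guess satisfies, in probability,*
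$$\frac{\|Z^0-Z^\natural\|_F^2}{\rho^2}=(1+o(1))\frac{n_*}{n},\qquad n_*=\alpha s^2r\,\frac{\sum_k|d_k|^2}{\min_k|d_k|^2}.$$
*Consequently, with high probability:*

*(a) if $n\ge(1+\varepsilon)n_*$, FIHT-VHL converges linearly from the spectral initial guess;*

*(b) if $n\le(1-\varepsilon)n_*$, it diverges from some rank-$r$ matrix that is closer to $Z^\natural$ in the Frobenius norm than the spectral initial guess.*

**Remark 3.4.** Take $\alpha=1$, one amplitude equal to $1$ and the others equal to $\kappa$. Then $n_*=s^2r(1+(r-1)\kappa^2)$. In this regime, part (a) removes the logarithms from (1.1). Part (b) shows that none of the factors $\kappa^2$, $s^2$, $r^2$ can be reduced by a proof that uses only the Frobenius error of $Z^0$. It does not assert that the spectral initial guess itself fails below $n_*$.

**Theorem 3.3 (overestimated rank).** *Suppose that Assumptions 3.1–3.3 hold and $n\le s^{C_0}$ for an arbitrary fixed $C_0$. Run FIHT-VHL, including its spectral initialization, on*
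$$y=\mathcal A(X^\natural)+\varepsilon\|X^\natural\|_F\,e_0 .$$
*With high probability:*

*(a) if $\hat r=r$ and $n\ge(1+\varepsilon)n_*$, then $\limsup_t\|X^t-X^\natural\|_F=O(\sqrt{s/n})\,\|X^\natural\|_F$;*

*(b) if $\hat r>r$ is fixed, the iterates diverge as in (3.1).*

**Remark 3.5.** Since $\mathbb E\|\mathcal A(X^\natural)\|^2=\|X^\natural\|_F^2$, the number $\varepsilon$ is the relative noise level. It may be any fixed positive number below one. The perturbation is concentrated on one sample, and we make no claim about white noise.

## 4. Proof of Main Result

Throughout, $s$ is sufficiently large. Implied constants may depend on the fixed parameters, but not on $s$, $n$ or the iteration index. For matrices, $O(\cdot)$ and $o(\cdot)$ refer to the Frobenius norm unless stated otherwise. Put
$$K=\lceil s^{\beta/4}\rceil,\qquad\eta=s^{-\beta/16}.$$

Let $\mathcal Q_{\le L}$ and $\mathcal Q_{>L}$ project onto the spans of the $G_j$ with $w_j\le L$ and $w_j>L$, respectively. Let $\Pi_1$ select the first and last $K$ block rows, and $\Pi_2$ the first and last $K$ columns. Then $\mathcal Q_{\le K}M=\mathcal Q_{\le K}(\Pi_1M\Pi_2)$. Define two orthogonal projections and a seminorm by
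$$\mathcal E_1F=\Pi_1FVV^{\mathsf H},\qquad\mathcal E_2F=UU^{\mathsf H}F\Pi_2,\qquad c(F)^2=\|\mathcal E_1F\|_F^2+\|\mathcal E_2F\|_F^2.$$
With $Z^+=V\Sigma^{-1}U^{\mathsf H}$, the second fundamental form at $Z^\natural$ is
$$\mathcal S(E,F)=(\mathcal I-\mathcal P)(EZ^+F+FZ^+E).$$

The argument rests on five lemmas, all under Assumptions 3.1 and 3.2. They are proved after the theorems.

**Lemma 4.1.** *The norms $\|\Pi_1U\|$ and $\|\Pi_2V\|$ are $O(\sqrt{K/n})$. Also $\|\mathcal PG_j\|_F^2\le2\mu_1r/n$ and $\|\mathcal G^*\mathcal E_i\|=O(\eta)$. For every $F$,*
$$\|\mathcal G^*F\|_F^2+c(F)^2\le(1+O(\eta))\|F\|_F^2.\tag{4.1}$$

**Lemma 4.2.** *With high probability:*

*(i) $\|\mathcal P(s\mathcal Q-\mathcal G\mathcal G^*)\mathcal P\|\le\eta$;*

*(ii) $\|\mathcal Q_{>K}M\|_F\le\eta\|M\|_*$ for every $M$;*

*(iii) the Gram matrix of $\{b_j/\sqrt s:w_j\le K\}$ is at least $\frac12I$.*

We work on this event from now on. By (i),
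$$\|\mathcal QF\|_F\le\sqrt{2/s}\,\|F\|_F,\qquad\|\mathcal LF\|_F=O(\sqrt s)\|F\|_F\qquad(F\in\mathfrak T).\tag{4.2}$$

**Lemma 4.3.** *Let $\sigma_r=1$, and let $Z=Z^\natural+E$ have rank $r$, with $\delta=\|E\|_F=O(s^{-1/3})$. Put $W=\mathcal P_Z(Z^\natural+\mathcal LE)$. Uniformly over unit $F\in\mathfrak T$,*
$$\langle F,W-Z^\natural\rangle=(1-\alpha)\langle\mathcal G^*F,\mathcal G^*E\rangle-\frac{\alpha s}2\langle\mathcal Q\mathcal S(E,F),\mathcal Q\mathcal S(E,E)\rangle+O\big(\eta\delta(1+s\delta^2)\big).$$
*Moreover, $(\mathcal I-\mathcal P)(W-Z^\natural)=O(\eta\delta(1+s\delta^2))$.*

**Lemma 4.4.** *Fix $\hat r$, and run Algorithm 1 on $y=\mathcal A(X^\sharp)$ for an arbitrary $X^\sharp$. Suppose that for some $t_0$ and $\lambda\ne0$,*
$$\|Z^{t_0}-\lambda G_0\|_F\le|\lambda|/100,\qquad|\lambda|\ge10^5\|\mathcal H(X^\sharp)\|_F .$$
*Then $\|X^t\|_F\ge\frac12|\lambda|(\alpha s-1)^{t-t_0}$ for all $t\ge t_0$.*

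Under Assumption 3.3, both factors in the Vandermonde decomposition of $Z^\natural$ have Gram matrix $NI+O(1)$. Writing $D=\sum_k|d_k|^2$, we obtain, uniformly in $k$,
$$\sigma_r\sim N\min_i|d_i|,\quad\|V^{\mathsf H}e_k\|^2\sim r/N,\quad\|Z^\natural e_k\|^2\sim ND,\quad\|X^\natural\|_F^2\sim nD.\tag{4.3}$$

**Lemma 4.5.** *Under Assumption 3.3, the matrix $Y=\mathcal H\mathcal A^*\mathcal A(X^\natural)-Z^\natural$ satisfies, in probability,*
$$\|Y\|^2=o(n\sqrt{sn}),\qquad\|YV\|_F^2\sim srND,\qquad\|U^{\mathsf H}Y\|_F^2+\|\Pi_1Y\|^2=o(sn).$$
*If $n\le s^{C_0}$, then also $\|Y^{\mathsf H}Y-sND\,I\|=o(sn)$.*

### 4.1. Proof of Theorem 3.1

By scaling, assume $\sigma_r=1$.

**Part (a).** Let $E=Z^t-Z^\natural$ and $\delta=\|E\|_F\le\rho$. By Lemma 4.1,
$$\Pi_1\mathcal S(E,F)\Pi_2=\Pi_1(EZ^+F+FZ^+E)\Pi_2+O(\eta\delta\|F\|_F).$$
By Cauchy–Schwarz, the main term has norm at most $c(E)c(F)$. Since $\mathcal S(E,F)$ has rank at most $2r$, Lemma 4.2(ii) then gives
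$$\|\mathcal Q\mathcal S(E,F)\|_F\le c(E)c(F)+O(\eta\delta\|F\|_F).$$
Insert this in Lemma 4.3 and use (4.1). For unit $F\in\mathfrak T$,
$$
\begin{aligned}
|\langle F,W^t-Z^\natural\rangle|&\le|1-\alpha|\,\|\mathcal G^*F\|_F\|\mathcal G^*E\|_F+(\delta/\rho)^2c(F)c(E)+O(\eta\delta)\\
&\le\big(\max\{|1-\alpha|,(\delta/\rho)^2\}+O(\eta)\big)\delta .
\end{aligned}
$$
The normal component of $W^t-Z^\natural$ is $O(\eta\delta)$. For small $\Delta\in\mathfrak T$, the matrix $Z^\natural+\Delta$ is within $O(\|\Delta\|_F^2)$ of rank $r$, by the Schur complement formula. Hence
$$\|Z^{t+1}-W^t\|_F=O(\eta\delta).\tag{4.4}$$
Part (a) follows by induction.

**Part (b).** Let $u,v$ be the last columns of $U,V$, and put $J=pv^{\mathsf H}+uq^{\mathsf H}\in\mathfrak T$. For real $\theta$, the matrix
$$Z(\theta)=Z^\natural+\theta J+\theta^2G_0=Z^\natural-uv^{\mathsf H}+(u+\theta p)(v+\theta q)^{\mathsf H}$$
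has rank at most $r$.

Let $x=\frac23\sqrt{\alpha s}$, and let $T=O(\log\log s)$ be the least integer with $x^{3^{-T}}\le1+\varepsilon/2$. Define
$$\theta_t=(-1)^{T-t}x^{3^{t-T}}/\sqrt{\alpha s},\qquad0\le t\le T.$$
Then $\theta_{t+1}=-\alpha s\theta_t^3$ and $\theta_T=2/3$. For $t<T$ we have $(\alpha s)^{-1/2}\le|\theta_t|\le(\alpha s)^{-1/3}$.

Take any rank-$r$ matrix $Z^0$ at distance less than $\eta|\theta_0|$ from $Z(\theta_0)$. Since $\|J\|_F=\sqrt2+o(1)$, it lies within $(1+\varepsilon)\rho$ of $Z^\natural$.

*Step 1: cubic growth.* Lemma 4.1 shows that $U^{\mathsf H}p$, $V^{\mathsf H}q$ and $\mathcal G^*J$ are $O(\eta)$. Using $Z^+u=v$ and $v^{\mathsf H}Z^+=u^{\mathsf H}$, we find for unit $F$ that
$$\mathcal S(J,J)=2G_0+O(\eta),\qquad\langle G_0,\mathcal S(J,F)\rangle=u^{\mathsf H}Fq+p^{\mathsf H}Fv+O(\eta)=\langle J,F\rangle+O(\eta).$$
Suppose that $t<T$ and $\|Z^t-Z^\natural-\theta_tJ\|_F\le\xi_t|\theta_t|$, where $\eta\le\xi_t\le1$. Since $\alpha s\theta_t^2\ge1$, Lemma 4.3 gives
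$$W^t=Z^\natural+\theta_{t+1}\big(J+O(\xi_t)\big).$$
If $t+1<T$, apply (1.2) with $Z(\theta_{t+1})$. This shows that we may take $\xi_{t+1}=C\xi_t$. We can start with $\xi_0=2\eta$, and $C^T\eta=o(1)$. Therefore
$$W^{T-1}=Z^\natural+\tfrac23J+o(1).$$

*Step 2: capture by the corner.* The columns of $[U,p]$ and of $[V,q]$ are orthonormal up to $o(1)$. Put
$$u_\chi=u\sin\chi+p\cos\chi,\qquad u'_\chi=p\sin\chi-u\cos\chi,$$
and define $v_\chi,v'_\chi$ from $v,q$ in the same way. The matrix $\begin{pmatrix}1&2/3\\2/3&0\end{pmatrix}$ has eigenvalues $4/3$ and $-1/3$, with leading eigenvector $(2,1)$. Wedin's theorem gives
$$Z^T=Z^\natural-uv^{\mathsf H}+\tfrac43u_\chi v_\chi^{\mathsf H}+o(1),\qquad\tan\chi=2.$$

We use the following observation a bounded number of times. Suppose that $Z^t=\lambda(aG_0+F+o(1))$, where $|\lambda|\ge1$, the number $a\ne0$ is fixed, and $F\in\mathfrak T$ is bounded. Then (2.1), (4.2) and $\|\mathcal L\|=O(s)$ imply
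$$W^t=-\alpha s\lambda a\big(\mathcal P_{Z^t}G_0+o(1)\big).\tag{4.5}$$
At $t=T$ this applies with $\lambda=1$ and $a=\frac43\cos^2\chi$. Moreover,
$$\mathcal P_{Z^T}G_0=\Phi_\chi+o(1),\qquad\Phi_\chi=G_0-\sin^2\chi\;u'_\chi (v'_\chi)^{\mathsf H}.$$
In the bases $(u_\chi,u'_\chi)$ and $(v_\chi,v'_\chi)$, the matrix $\Phi_\chi$ is
$$\begin{pmatrix}\cos^2\chi&\cos\chi\sin\chi\\ \cos\chi\sin\chi&0\end{pmatrix}.$$

If $r\ge2$, then (1.2) shows that $Z^{T+1}$ is a large multiple of $\Phi_\chi+o(1)$. The displayed matrix is invertible, so $p$ is within $o(1)$ of the column space of $Z^{T+1}$. Hence $\mathcal P_{Z^{T+1}}G_0=G_0+o(1)$. Applying (4.5) with $a=1-\sin^4\chi$, and then (1.2), gives $Z^{T+2}=\lambda(G_0+o(1))$ with $|\lambda|\to\infty$.

If $r=1$, the positive trace of the displayed matrix separates its two singular values. Thus $Z^{T+1}$ is a large multiple of $u_{\chi'}v_{\chi'}^{\mathsf H}+o(1)$, where
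$$\chi'=\chi-\tfrac12\arctan(2\tan\chi)\in(0,\chi/2).$$
After ten such steps, $\|Z^{T+10}-\lambda G_0\|_F\le|\lambda|/100$ with $|\lambda|\to\infty$.

In both cases Lemma 4.4 yields (3.1). ∎

### 4.2. Proof of Theorem 3.2

We have $Z^0=\mathcal T_r(Z^\natural+Y)=\mathcal P_{Z^0}(Z^\natural+Y)$. By Wedin's theorem, the singular projectors of $Z^0$ differ from those of $Z^\natural$ by $O(\|Y\|/n)$. Therefore
$$Z^0-Z^\natural=\mathcal P_{Z^0}Y-(\mathcal I-\mathcal P_{Z^0})Z^\natural=\mathcal PY+O(\|Y\|^2/n).\tag{4.6}$$
The remainder has bounded rank, so the estimate holds in the Frobenius norm. Also
$$\|\mathcal PY\|_F^2=\|YV\|_F^2+\|U^{\mathsf H}Y(I-VV^{\mathsf H})\|_F^2.$$
Lemma 4.5 now gives $\|Z^0-Z^\natural\|_F^2\sim srND$. By (4.3), $\rho^2\sim2N^2\min_k|d_k|^2/(\alpha s)$. Dividing and using $n\sim2N$ proves the formula. Parts (a) and (b) follow from Theorem 3.1 with a smaller $\varepsilon$. ∎

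### 4.3. Proof of Theorem 3.3

Put $\zeta=\varepsilon\sqrt s\|X^\natural\|_F\asymp\sqrt{sn}$ and $\widetilde Y=Y+\zeta G_0$. Then $M=\mathcal H\mathcal A^*(y)$ equals $Z^\natural+\widetilde Y$.

**Part (a).** Formula (4.6) holds with $\widetilde Y$ in place of $Y$, and $\zeta\mathcal PG_0=O(\sqrt s)$. So the initial error has the same asymptotic size as before.

The perturbation adds $\alpha\zeta\mathcal P_{Z^t}G_0$ to $W^t$. With $\delta_t=\|Z^t-Z^\natural\|_F$, this term is
$$O\big(\zeta(n^{-1/2}+\delta_t/n)\big)=O(\sqrt s)+o(\delta_t).$$
The proof of Theorem 3.1(a), together with (1.2) and (4.4), gives $\delta_{t+1}\le\gamma'\delta_t+O(\sqrt s)$ for a fixed $\gamma'<1$. The iterates stay in the ball because $\sqrt s=o(\rho)$. Hence $\limsup\delta_t=O(\sqrt s)$, and (4.3) completes the proof.

**Part (b).** We first show that the row space of $Z^0$ almost contains $q$. Since $\|p^{\mathsf H}Y\|\le\|\Pi_1Y\|$, Lemma 4.5 gives
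$$\|\widetilde Y^{\mathsf H}\widetilde Y-sND\,I-\zeta^2qq^{\mathsf H}\|=o(sn),\qquad\|U^{\mathsf H}\widetilde Y\|=o(\zeta).\tag{4.7}$$
Let $\tilde q=q+o(1)$ be the normalized projection of $q$ onto $\ker V^{\mathsf H}$. Then $MV=(U+o(1))\Sigma$. The vector $M\tilde q=\widetilde Y\tilde q$ is asymptotically orthogonal to $U$ and has squared norm $sND+\zeta^2+o(sn)$. Restricting $M$ to the span of $V$ and $\tilde q$, we obtain
$$\sigma_{r+1}(M)^2\ge sND+\zeta^2-o(sn).$$
The leading $r+1$ right singular vectors of $M$ span a space containing a unit vector $g$ with $V^{\mathsf H}g=0$. It satisfies $\|\widetilde Yg\|=\|Mg\|\ge\sigma_{r+1}(M)$, so (4.7) forces $|q^{\mathsf H}g|\to1$.

The data are the exact measurements of a matrix $X^\sharp$ with lift $Z^\sharp=Z^\natural+(\zeta/s)G_0$. Thus (2.1) holds with $Z^\sharp$ in place of $Z^\natural$. Put $E^t=Z^t-Z^\sharp$ and $\lambda_t=(-\alpha s)^t\zeta$. We claim that for each fixed $t$,
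$$E^t=O(|\lambda_t|),\qquad\mathcal QE^t=\lambda_t(G_0+o(1)),\qquad\mathcal P_{Z^t}G_0=G_0+o(1).\tag{4.8}$$

For $t=0$, the third statement follows from $|q^{\mathsf H}g|\to1$. By (1.2) and (4.7), $\|E^0\|_*=O(\zeta)$. This proves the first statement and gives $\mathcal Q_{>K}E^0=o(\zeta)$. Next, $Z^0=MP_2$, where $P_2$ is the right singular projector of $Z^0$, and $\|\Pi_1(Z^\natural+Y)\|=o(\zeta)$. Hence $\Pi_1Z^0=\zeta(G_0+o(1))$. Since $\Pi_1Z^\sharp=o(\zeta)$, the second statement follows.

Now assume (4.8). As $(\mathcal I-\mathcal P_{Z^t})Z^\sharp=-(\mathcal I-\mathcal P_{Z^t})E^t$, we get
$$W^t=Z^\sharp+\lambda_{t+1}(G_0+o(1)).$$
The matrix $Z^\sharp+\lambda_{t+1}G_0$ has rank at most $r+1\le\hat r$. By (1.2), $E^{t+1}=\lambda_{t+1}(G_0+o(1))$. In particular $Z^{t+1}\tilde q=\lambda_{t+1}(p+o(1))$, which completes the induction.

For a fixed integer $t>C_0$ we have $\|Z^\sharp\|_F=o(|\lambda_t|)$, and so $Z^t=\lambda_t(G_0+o(1))$. Lemma 4.4 applies. ∎

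### 4.4. Proof of Lemma 4.1

Incoherence gives $\|\Pi_1U\|_F^2,\|\Pi_2V\|_F^2\le2K\mu_1r/n$ and
$$\|\mathcal PG_j\|_F^2\le\|U^{\mathsf H}G_j\|_F^2+\|G_jV\|_F^2\le2\mu_1r/n.$$
A block antidiagonal of $\mathcal E_iF$ has at most $2K$ nonzero blocks. By Cauchy–Schwarz, their sum has squared norm at most $(2K\mu_1r/n)\|F\|_F^2$. Since $\sum_jw_j^{-1}=O(\log n)$, it follows that
$$\|\mathcal G^*\mathcal E_i\|^2=O(K\log n/n)=O(\eta^2).$$
Also $\|\mathcal E_1\mathcal E_2\|\le\|\Pi_1U\|$. The pairwise products of the projections $\mathcal G\mathcal G^*,\mathcal E_1,\mathcal E_2$ thus have norm $O(\eta)$. Their sum has norm at most $1+O(\eta)$, which is (4.1). ∎

### 4.5. Proof of Lemma 4.2

(i) This is the local isometry estimate of [6]. The operator $s\mathcal P\mathcal Q\mathcal P$ is a sum of independent positive rank-one operators of norm $O(s/n)$, and its mean is $\mathcal P\mathcal G\mathcal G^*\mathcal P\preceq\mathcal I$. Matrix Bernstein bounds the expected deviation by $O(\sqrt{s\log n/n})=o(\eta)$.

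(ii) It suffices to treat a rank-one $M$ of unit norm. Its block antidiagonal sums $z_j$ form the convolution of two sequences of unit $\ell_2$ norm. Hence $z_j=\int\hat z(\omega)e^{-\imath j\omega}$ with $\int\|\hat z\|\le1$, where integrals use normalized measure on the circle. Also $\sum_j\|z_j\|^2/w_j=\|\mathcal G^*M\|_F^2\le1$. Therefore
$$s\|\mathcal Q_{>K}M\|_F^2=\sum_{w_j>K}\frac{|b_j^{\mathsf H}z_j|^2}{w_j}\le1+\sup_\omega\Big\|\sum_{w_j>K}\frac{e^{\imath j\omega}}{w_j}(b_jb_j^{\mathsf H}-I)\Big\|.$$

For $w=2^iK$, the indices with $w<w_j\le2w$ form at most two intervals of length $O(w)$. On each interval apply the grid bound, and then apply matrix Bernstein to the block diagonal matrix of grid values. Since $\mathbb E(b_jb_j^{\mathsf H}-I)^2=(s-1)I$, both $R$ and $v$ are $O(s/w)$. The expected contribution is
$$O\big(\sqrt{s\log(sw)/w}+s\log(sw)/w\big).$$
Summing over $i$ gives $O(s\log s/K)=o(s\eta^2)$. Markov's inequality proves (ii).

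(iii) For $i\ne j$ we have $\mathbb E|b_i^{\mathsf H}b_j|^2=s$. The expected squared Frobenius distance from the Gram matrix to $I$ is thus at most $4K^2/s=o(1)$. ∎

### 4.6. Proof of Lemma 4.3

For $F\in\mathfrak T$, Lemma 4.1 gives $\|\mathcal Q_{\le K}F\|_F=O(\sqrt{K/n})\|F\|_F$. Combining this with (4.2) and Lemma 4.2(ii), we get for every $M$
$$|\langle F,\mathcal LM\rangle|=O\big(1+s\sqrt{K/n}+\eta\sqrt s\big)\|F\|_F\|M\|_*=O(\eta\sqrt s)\|F\|_F\|M\|_*.\tag{4.9}$$

Write $E$ in blocks relative to $U,V$ and their orthogonal complements. The rank condition reads $E_{22}=E_{21}(\Sigma+E_{11})^{-1}E_{12}$. Hence
$$E=\mathcal PE+M_2,\qquad M_2=\tfrac12\mathcal S(E,E)+O(\delta^3).$$
Up to $O(\delta^2)$, the singular projectors of $Z$ are $UU^{\mathsf H}+C_1+C_1^{\mathsf H}$ and $VV^{\mathsf H}+C_2+C_2^{\mathsf H}$, where
$$C_1=(I-UU^{\mathsf H})EZ^+,\qquad C_2=Z^+E(I-VV^{\mathsf H}).$$
Substitution in the formula for $\mathcal P_Z$ gives $\|\mathcal P_Z-\mathcal P\|=O(\delta)$ and $\mathcal P_ZZ^\natural=Z^\natural+O(\delta^2)$. For unit $F\in\mathfrak T$, it also gives
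$$\mathcal P_ZF=F+M_1,\qquad M_1=\mathcal S(E,F)+O(\delta^2).$$
Both $M_1$ and $M_2$ have rank at most $4r$.

Now expand $\langle F,\mathcal P_Z\mathcal LE\rangle=\langle F+M_1,\mathcal L(\mathcal PE+M_2)\rangle$. By Lemma 4.2(i),
$$\langle F,\mathcal L\mathcal PE\rangle=(1-\alpha)\langle\mathcal G^*F,\mathcal G^*E\rangle+O(\eta\delta+\delta^2).$$
The two mixed terms are $O(\eta\sqrt s\,\delta^2)$ by (4.9). The last term is
$$\langle M_1,\mathcal LM_2\rangle=-\tfrac{\alpha s}2\langle\mathcal Q\mathcal S(E,F),\mathcal Q\mathcal S(E,E)\rangle+O(\delta^3+s\delta^4).$$
Since $\delta=O(\eta)$ and $\sqrt s\,\delta\le1+s\delta^2$, the first claim follows.

Finally, let $R=\mathcal P_Z\mathcal LE$. We have just shown that $\mathcal PR=O(\delta(1+s\delta^2))$. Also $(\mathcal I-\mathcal P)R=(\mathcal P_Z-\mathcal P)R=O(\delta\|R\|_F)$. This proves the second claim. ∎

### 4.7. Proof of Lemma 4.4

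For $Z$ of rank at most $\hat r$, put
$$\delta(Z)=\|Z-G_0\|_F,\qquad\ell(Z)=\|(\mathcal I-\mathcal Q)Z\|_F\le\delta(Z).$$

*Step 1: a bound on the normal component of $G_0$.* We show that
$$\|(\mathcal I-\mathcal P_Z)G_0\|_F\le4\delta(Z)\ell(Z)\qquad\text{if }\delta(Z)\le\tfrac12.\tag{4.10}$$
Let $c_j=\langle G_j,Z\rangle$ and $R=Z-\mathcal Q_{\le K}Z$. By Lemma 4.2(iii), the family $\{b_j/\sqrt s:w_j\le K\}$ has a dual family $\{f_j\}$ with $\sum f_jf_j^{\mathsf H}\preceq2I$. For these $j$,
$$(I\otimes f_j^{\mathsf H})Z=c_jw_j^{-1/2}A_j+(I\otimes f_j^{\mathsf H})R.\tag{4.11}$$
The left side has rank at most $\hat r$, whereas $A_j$ has $w_j$ singular values equal to one. For $2\hat r<w_j\le K$, the Eckart–Young theorem gives $|c_j|^2\le2\|(I\otimes f_j^{\mathsf H})R\|_F^2$. Summing over these $j$, we obtain
$$\|Z-\mathcal Q_{\le2\hat r}Z\|_F^2\le5\|R\|_F^2.$$
The matrix on the left has rank at most $5\hat r$. Lemma 4.2(ii) therefore yields
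$$\|\mathcal Q_{>K}Z\|_F^2\le25\hat r\eta^2\|R\|_F^2\le\tfrac12\|R\|_F^2.$$
Since $\|R\|_F^2=\ell(Z)^2+\|\mathcal Q_{>K}Z\|_F^2$, we conclude that $\|R\|_F^2\le2\ell(Z)^2$.

Let $P_1,P_2$ be the singular projectors of $Z$. Multiplying (4.11) with $j=0$ on the right by $I-P_2$ gives
$$|c_0|\,\|(I-P_2)q\|\le\sqrt2\|R\|_F\le2\ell(Z).$$
We also have $|c_0|\ge\frac12$ and $\|(I-P_1)p\|\le\|Zq-p\|\le\delta(Z)$. This proves (4.10).

*Step 2: an almost decreasing quantity.* Put $m=\alpha s-1\ge2$ and $Z_i=Z^{t_0+i}/(\lambda(-m)^i)$. Then $Z_{i+1}$ is a rank-$\hat r$ truncated SVD of $\mathcal P_{Z_i}Y_i$, where
$$Y_i=\mathcal QZ_i-\frac1m(\mathcal G\mathcal G^*-\mathcal Q)Z_i+F_i,\qquad F_i=\frac{\alpha s\,\mathcal Q\mathcal H(X^\sharp)}{\lambda(-m)^{i+1}}.$$
The hypothesis gives $\sum_i\|F_i\|_F\le10^{-4}$. Write $\delta_i=\delta(Z_i)$ and $\ell_i=\ell(Z_i)$. We prove by induction that $\delta_i\le1/50$.

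Suppose this holds up to index $i$. By (1.2),
$$\|Z_{i+1}-Z_i\|_F\le2\|Y_i-Z_i\|_F\le4\ell_i+2\|F_i\|_F,$$
so $\delta_{i+1}\le1/8$. Since $\mathcal G\mathcal G^*-\mathcal Q$ is a projection orthogonal to $\mathcal Q$, we also have
$$\|Y_i-G_0\|_F^2\le\delta_i^2-\tfrac12\ell_i^2+\|F_i\|_F.$$

Let $S=(\mathcal I-\mathcal P_{Z_i})Y_i$ and $S'=\mathcal P_{Z_i}Y_i-Z_{i+1}$ be the two discarded parts. They are orthogonal to the tangent spaces at $Z_i$ and $Z_{i+1}$, respectively, and
$$\|Y_i\|_F^2=\|Z_{i+1}\|_F^2+\|S\|_F^2+\|S'\|_F^2.$$
Consequently,
$$
\begin{aligned}
\delta_{i+1}^2&=\|Y_i-G_0\|_F^2-\|S\|_F^2-\|S'\|_F^2+2\operatorname{Re}\langle G_0,S+S'\rangle\\
&\le\|Y_i-G_0\|_F^2+\|(\mathcal I-\mathcal P_{Z_i})G_0\|_F^2+\|(\mathcal I-\mathcal P_{Z_{i+1}})G_0\|_F^2 .
\end{aligned}
$$
By (4.10), the last two terms are at most $\ell_i^2/4$ and $\ell_{i+1}^2/4$. Thus
$$\delta_{i+1}^2-\tfrac14\ell_{i+1}^2\le\delta_i^2-\tfrac14\ell_i^2+\|F_i\|_F.$$
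Summation gives $\frac34\delta_{i+1}^2\le2\cdot10^{-4}$, which closes the induction.

Finally, $w_0=1$ implies $\|X^t\|_F\ge|\langle G_0,Z^t\rangle|\ge\frac12|\lambda|m^{t-t_0}$. ∎

### 4.8. Proof of Lemma 4.5

Write $Y=\sum_jA_j\otimes\xi_j$, where the vectors $\xi_j=(b_jb_j^{\mathsf H}-I)x_j$ are independent and centered. With $C_j=\mathbb E\xi_j\xi_j^{\mathsf H}$, we have
$$\|\xi_j\|=O(s),\qquad\operatorname{trace}C_j=(s-1)\|x_j\|^2,\qquad\|C_j\|=O(s^{1-\beta/2}).$$
For the last bound, let $g$ be a unit vector. Then $\mathbb E|b_j^{\mathsf H}g|^4\le s$, and
$$g^{\mathsf H}C_jg\le\big(\mathbb E|b_j^{\mathsf H}x_j|^4\;\mathbb E|b_j^{\mathsf H}g|^4\big)^{1/2}.$$

Matrix Bernstein gives $\mathbb E\|Y\|=O(\sqrt{sn\log n})$ and $\mathbb E\|\sum_j\xi_j\xi_j^{\mathsf H}\|=O(ns^{1-\beta/2})$. The first estimate proves the claim about $\|Y\|$. The second proves the claim about $\Pi_1Y$, because $\|\Pi_1Y\|^2\le2K\|\sum_j\xi_j\xi_j^{\mathsf H}\|$.

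By independence and (4.3),
$$\mathbb E\|U^{\mathsf H}Y\|_F^2\le r\sum_j\|C_j\|=o(sn),$$
$$\mathbb E\|YV\|_F^2=(s-1)\sum_k\|V^{\mathsf H}e_k\|^2\|Z^\natural e_k\|^2\sim srND.$$
Since $\|A_jV\|_F^2\le r$, the variance of $\|YV\|_F^2$ is
$$O\Big(\sum_j\mathbb E\|\xi_j\|^4+\sum_{i\ne j}\operatorname{trace}(C_iC_j)\Big)=O(ns^3+n^2s^{2-\beta/2})=o(s^2n^2).$$
This proves the first group of claims.

Now let $n\le s^{C_0}$. The diagonal entries of $Y^{\mathsf H}Y$ are $\sum_{j=k}^{k+N-1}\|\xi_j\|^2$. Since $\sum_j\mathbb E\|\xi_j\|^4=o(s^2n^2)$, Kolmogorov's maximal inequality and (4.3) show that they all equal $sND+o(sn)$.

For the off-diagonal part, put
$$\Theta(\omega,\omega')=\sum_{i\ne j}e^{\imath(i\omega-j\omega')}\xi_i^{\mathsf H}\xi_j.$$
Let $g$ be a unit vector and $\hat g(\omega)=\sum_kg_ke^{\imath k\omega}$. The off-diagonal quadratic form at $g$ equals
$$\iint\Theta(\omega,\omega')\,\overline{\hat g(\omega)}\,\hat g(\omega')\sum_{a<N}e^{\imath a(\omega'-\omega)}.$$
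The Dirichlet kernel has $L^1$ norm $O(\log n)$, so this is $O(\log n)\sup|\Theta|$.

For fixed $\omega,\omega'$, the parts $i<j$ and $i>j$ of $\Theta$ are martingale sums. Up to conjugation and unimodular factors, their differences are $S_j^{\mathsf H}\xi_j$, where $S_j$ is a modulated sum of $\xi_0,\dots,\xi_{j-1}$. For a large fixed $\nu$, the Rosenthal–Burkholder inequality gives
$$\|S_j\|_{L^\nu}=O(\sqrt{sn}+sn^{1/\nu})=O(\sqrt{sn}).$$
A second application gives
$$\|\Theta(\omega,\omega')\|_{L^\nu}=O\Big(\sqrt{sn}\,\big(\sqrt{ns^{1-\beta/2}}+sn^{1/\nu}\big)\Big)=O\big(s^{1-\beta/4}n^{1+1/\nu}\big).$$
The grid bound in each variable reduces the supremum to $O(n^2)$ points. Hence $\mathbb E\sup|\Theta|=O(s^{1-\beta/4}n^{1+3/\nu})$, which is $o(sn/\log n)$ for $\nu$ large enough. ∎

## 5. Conclusion

For large subspace dimension, a fixed number of sources and the assumptions above, constant-step FIHT-VHL has convergence radius $(1+o(1))\sigma_r\sqrt{2/(\alpha s)}$. This determines, with its leading constant, the best sample complexity obtainable from spectral initialization and a Frobenius ball. The corner instability behind this radius also makes the algorithm diverge under a small perturbation of $y[0]$ when the number of sources is overestimated.

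Our results do not cover growing $r$ or $\kappa$, or the adaptive step size used in the experiments of [16]. We also leave open whether an overestimated rank causes divergence from the spectral initial guess on noiseless data.

## References

[1] P.-A. Absil, R. Mahony and J. Trumpf, An extrinsic look at the Riemannian Hessian, *Geometric Science of Information*, 2013.

[2] H. H. Bauschke and J. M. Borwein, On projection algorithms for solving convex feasibility problems, *SIAM Rev.* 38, 1996.

[3] J.-F. Cai, X. Lu and J. You, Near-optimal nonconvex matrix completion, arXiv:2609.17048.

[4] J.-F. Cai, T. Wang and K. Wei, Fast and provable algorithms for spectrally sparse signal reconstruction via low-rank Hankel matrix completion, *Appl. Comput. Harmon. Anal.* 46, 2019.

[5] J. Chen, Fast and provable simultaneous blind super-resolution and demixing for point source signals: scaled gradient descent without regularization, arXiv:2407.09900.

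[6] J. Chen, W. Gao, S. Mao and K. Wei, Vectorized Hankel lift: a convex approach for blind super-resolution of point sources, arXiv:2008.05092.

[7] R. H. Keshavan, A. Montanari and S. Oh, Matrix completion from a few entries, *IEEE Trans. Inform. Theory* 56, 2010.

[8] J. Li, W. Cui and X. Zhang, Simpler gradient methods for blind super-resolution with lower iteration complexity, arXiv:2409.18387.

[9] C. Ma, K. Wang, Y. Chi and Y. Chen, Implicit regularization in nonconvex statistical estimation, *Found. Comput. Math.* 20, 2020.

[10] S. Mao and J. Chen, Blind super-resolution of point sources via projected gradient descent, arXiv:2112.01077.

[11] M. W. Meckes, On the spectral norm of a random Toeplitz matrix, *Electron. Commun. Probab.* 12, 2007.

[12] I. Pinelis, Optimum bounds for the distributions of martingales in Banach spaces, *Ann. Probab.* 22, 1994.

[13] J. A. Tropp, An introduction to matrix concentration inequalities, *Found. Trends Mach. Learn.* 8, 2015.

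[14] P.-Å. Wedin, Perturbation bounds in connection with singular value decomposition, *BIT* 12, 1972.

[15] X. Wu, J.-F. Cai, Z. Xu and Z. Yang, Lifted restricted isometry property and fast algorithm for spectral compressed sensing with near-rank-optimal sample complexity, arXiv:2610.18032.

[16] Z. Zhu, J. Chen and W. Gao, Blind super-resolution of point sources via fast iterative hard thresholding, arXiv:2109.11414.
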